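# The Regret Frontier of Delay-Blind Algorithms for Unconstrained Asynchronous Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study unconstrained online convex optimization with a server that receives a stream of gradients and never learns how stale they are. For 1-Lipschitz losses in Euclidean space, a known horizon $T$, and in-order delays of up to $T/\log^2(2T)$, we determine the achievable regret guarantees up to a universal constant, jointly in the maximum delay and the comparator norm. If a bound $R$ on that norm is known, one algorithm attains the optimal regret $O(R\sqrt{mT})$ at every delay level $m$ in this range. If no bound is known, such adaptation is impossible: an algorithm that is safe at delay $M$ must pay for delay $M$ against large comparators, even when no delay occurs. Both statements are cases of one formula, attained by an explicit family of efficient algorithms. When updates arrive out of order, the upper bounds for these algorithms grow by at most a factor $O(\log^3(2m))$.

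## 1 Introduction

In asynchronous training, each gradient is computed at a model that has since changed. Gradient descent tuned for fresh gradients can then suffer regret proportional to $m\sqrt T$ under delay $m$, whereas $\sqrt{mT}$ is optimal [1, 2]. McMahan and Streeter [3] showed how to avoid retuning. Their algorithm, `AdaptiveRevision`, uses two kinds of side information. A running gradient sum travels to each worker and back, which tells the server what the worker missed. The learning rate also depends on an estimate of the distance to the comparator.

We ask which of these is needed for optimal worst-case regret. It turns out that a learner can do without information about the delays, or without a bound on the comparator, but not without both. We determine the whole trade-off.

**Problem Setting and Notation** We use the model of [3]. An `Updater` stores a model in $\mathbb R^d$ and applies $T\ge3$ updates, with $T$ known. Let $x_t$ be the model just before update $t$. That update comes from a `Reader` which predicted with $x_{r(t)}$, for some $r(t)\le t$, and computed $g_t\in\partial f_t(x_{r(t)})$. The losses $f_t$ are convex and $\|g_t\|\le1$ in the Euclidean norm. The regret is
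$$\mathrm{Regret}(u)=\sum_{t=1}^T f_t(x_{r(t)})-f_t(u),\qquad u\in\mathbb R^d .$$

The pattern $r$ has *level* $m\le T$ if $t-r(t)<m$ for all $t$. Level 1 means no delay, and each level includes the lower ones. The pattern is `InOrder` if $r$ is non-decreasing. This is the assumption made in [3], and it covers constant delays, minibatches and first-in-first-out queues.

An algorithm is *blind* if $x_t$ depends only on $g_1,\dots,g_{t-1}$ and possibly on internal randomness. It sees no timestamps and no read events. Ordinary asynchronous gradient descent is blind.

Throughout, $\log$ is base 2, $C$ denotes universal constants, and $\lesssim$ hides such constants.

**Regret and wealth** Put $c_t=-g_t$, and let $c_I=\sum_{t\in I}c_t$. The *wealth* of a sequence $x$ under $r$ is
$$W_r(x)=\sum_{t=1}^T\langle c_t,x_{r(t)}\rangle ,$$
and $W(x)$ denotes the wealth without delay. Convexity gives
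$$\mathrm{Regret}(u)\le\langle u,c_{1:T}\rangle-W_r(x),\tag{1}$$
with equality for linear losses. Our wealth bounds hold for every sequence $c$, so they allow adaptively chosen losses and delays. Since $W_r$ is linear in $x$, we may add strategies together and analyze them separately.

**Main result and related work** Fix $M\le T$ and budgets $\varepsilon_1,\dots,\varepsilon_M>0$, where $\varepsilon_m$ is the regret against $u=0$ that we accept at level $m$. Define
$$\rho_m=\frac{\varepsilon_m}{\sqrt{mT}},\qquad \kappa(v)=\max\{m\le M:\rho_m\le v\}\quad(\max\emptyset=0),$$
$$H(U)=\int_0^U\kappa(v)\,\frac{dv}{v},\qquad \Psi_\varepsilon(U)=U\sqrt{T\min\{T,H(U)\}}.\tag{2}$$
When $\rho_m$ is non-decreasing, $H(U)=\sum_{m\le M}\ln_+(U/\rho_m)$. For `InOrder` patterns and $M\le T/\log^2(2T)$, we show that up to constants the optimal guarantees of blind algorithms are exactly
$$\mathrm{Regret}(u)\lesssim\varepsilon_m+\Psi_\varepsilon(\|u\|)\qquad\text{at every level }m\le M.\tag{3}$$
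Theorem 5 is the upper bound, Theorem 7 is the lower bound, and Corollary 8 combines them. The second term of (3) does not depend on the delay that actually occurs. Three choices of budget illustrate the formula.

- **Known radius.** If $\varepsilon_m=R\sqrt{mT}$, then $\Psi_\varepsilon$ vanishes on $[0,R]$. A blind algorithm therefore matches, within a constant, a learner that is told $m$.
- **Unknown radius.** If $\varepsilon_m\equiv\varepsilon$, then $H(U)=M\ln_+(U\sqrt{MT}/\varepsilon)$. A learner that is told $m$ can replace $M$ by $m$, but a blind learner pays for $M$ even without delay.
- **Power laws.** If $\varepsilon_m=m^a\sqrt T$ for a fixed $a>1/2$, then $\Psi_\varepsilon(U)$ has order $U^{2a/(2a-1)}\sqrt T$ for $2\le U\le M^{a-1/2}$. The case $a=1$ is the guarantee of gradient descent with step size $1/\sqrt T$.

The costs of different levels accumulate. For $\rho_m=e^{-M/m}$, any one budget alone would give $H(1)=M$, while together they give $H(1)\approx M\ln M$.

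To our knowledge, published algorithms with optimal adversarial regret under delay either are tuned to the delays or observe them [1–7]. The same holds for the comparator-adaptive methods of van der Hoeven et al. [8] and Qiu et al. [9], which are the closest results in the unconstrained setting. Without delay, (3) reduces to the known parameter-free trade-off [10, 11]. Our bounds need no assumption on the size of the iterates, unlike those of [3]. They are worst-case in the gradients, however, and do not capture the cancellation in the bound of [3].

We borrow several ideas. The wealth formulation and the doubling of stakes after gains come from [10, 11], and the addition of parameter-free strategies from [12]. Bounding the cost of delay by the movement of the iterates is standard [5, 7, 9]. Soleymani et al. [13] slow a learner down when its regret becomes negative, in the setting of games. Trading strategies that profit from atypical path variation appear in Vovk [14]. Here we earn such a profit deliberately and spend it on tolerance to delays that cannot be observed.

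## 2 Algorithms and Analysis

A smaller learning rate protects against long delays, but it increases the regret if the delays are short. A blind algorithm cannot tell which case holds. However, long `InOrder` delays cause little harm unless the gradients have large sums over blocks of rounds. If the delays are short, a bet that the current trend continues makes money on exactly those sequences. We lower the learning rate only after this bet would have paid for the change.

**Algorithm `Phase`** The parameters are a power of two $k\ge1$ and an integer $\tau\ge1$ that bounds the duration. Put $\lambda=\sqrt{k\tau}$. Number the rounds of the phase from 1, and let $S_t=c_{1:t}$.

For each integer $i$ with $\ell_i=2^ik\ge1$, divide time into consecutive blocks of length $\ell_i$. Let $b_i(t)=\ell_i\lfloor(t-1)/\ell_i\rfloor$, and define
$$E_i(t)=\sum_{\text{blocks }B\text{ of length }\ell_i}\|c_{B\cap[1,t]}\|^2,\qquad Q_t=\sum_{i\ge0}w_iE_i(t).$$
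The weights satisfy $w_i\propto(i+1)^{-3}$ and $\sum_{i\ge0}w_i=1$. With $\Pi$ the projection onto the unit ball, the phase plays
$$x_t=\Pi\Big(\frac{S_{t-1}}\lambda\Big)+\frac1\lambda\sum_{i\ge0}w_i\big(S_{t-1}-S_{b_i(t)}\big).\tag{4}$$
The first term is dual averaging, and the second bets on the trend within each current block.

The phase is *completed*, and stops, at the first $t$ with $Q_t\ge32\lambda^2$. It may also be interrupted earlier. We extend its iterates by zero outside the phase.

**Lemma 1.** *Suppose a phase lasts $n\le\tau$ rounds and $r$ has level $m$.*

*(a) If $m\le k$, then $W_r(x)\ge\|S_n\|+Q_n/(2\lambda)-6\lambda$.*

*(b) If $m>k$, let $q=\lceil\log(m/k)\rceil$. For `InOrder` patterns,*
$$W_r(x)\ge\|S_n\|-Cq^{-3/2}\sqrt{m\tau}-7m .$$
*For arbitrary patterns, this holds with $q^2$ in place of $q^{-3/2}$.*

*Proof of (a).* The function $h(S)=\max_{\|y\|\le1}\{\langle y,S\rangle-\lambda\|y\|^2/2\}$ is $1/\lambda$-smooth and has gradient $\Pi(S/\lambda)$. Also $h(0)=0$ and $h(S)\ge\|S\|-\lambda/2$. Without delay, the first term of (4) therefore earns at least $\|S_n\|-\lambda/2-\tau/(2\lambda)$. Expanding squares within blocks gives
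$$\sum_{t\le n}\langle c_t,S_{t-1}-S_{b_i(t)}\rangle=\tfrac12\Big(E_i(n)-\sum_{t\le n}\|c_t\|^2\Big).$$
Since $\tau/\lambda\le\lambda$, we obtain
$$W(x)\ge\|S_n\|+\frac{Q_n}{2\lambda}-\frac32\lambda.\tag{5}$$

Each of the sequences $S_{t-1}$ and $S_{t-1}-S_{b_i(t)}$ has path length at most $2\tau$, including its returns to zero. So $x$ has path length at most $4\tau/\lambda$. Each step of $x$ lies between $r(t)$ and $t$ for fewer than $m$ values of $t$. Hence $W(x)-W_r(x)\le4m\tau/\lambda\le4\lambda$. ∎

Part (b) is proved in Appendix A. Under `InOrder`, the stale iterates traverse the same path as the fresh ones in the same direction, which lets us apply Young's inequality for paths of finite $p$-variation. The resulting cost is summable over $q$, so no logarithm multiplies $\sqrt{m\tau}$.

**Algorithm `BlindBall`** We now run phases in succession.

> **Algorithm 1** `BlindBall`$(k,\tau)$
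>
> Repeat until interrupted, for at most $\tau$ rounds in total:
> 1. Run a fresh `Phase`$(k,\tau)$ until it is completed.
> 2. Set $k\leftarrow2k$.

All scales with $\ell_i\ge\tau$ coincide and can be merged, so an update takes $O(d\log(2\tau))$ time and memory. For the rest of the paper, let
$$\theta_m=\begin{cases}1+\sqrt{m/T}\,\log(2m)&\text{for InOrder patterns},\\ \log^3(2m)&\text{for arbitrary patterns}.\end{cases}$$
In the first case, $\theta_m\le2$ whenever $m\le T/\log^2(2T)$.

**Lemma 2.** *Run `BlindBall`$(k,\tau)$ on an interval $I$ with $|I|\le\tau\le2T$, and play zero elsewhere. For every pattern of level $m$,*
$$W_r(x)\ge\|c_I\|-\begin{cases}6\sqrt{k\tau}&\text{if }m\le k,\\ C\theta_m\sqrt{mT}&\text{if }m>k.\end{cases}$$

*Proof.* Add the bounds of Lemma 1 over the phases. The terms $\|S_n\|$ sum to at least $\|c_I\|$, and it remains to bound the other terms.

Consider the phases whose parameter is at least $m$. A completed one contributes at least $10\lambda$. This exceeds $6\sqrt2\,\lambda$, the most that its successor can lose, and only the last phase can be incomplete. These phases therefore lose at most $6\lambda$ in total, with $\lambda$ taken from the first of them. This is $6\sqrt{k\tau}$ if $m\le k$, and at most $6\sqrt{2m\tau}$ otherwise.

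The remaining phases have distinct values $q\in[1,\log(2m)]$. For `InOrder` patterns, they lose at most $C\sqrt{m\tau}+7m\log(2m)$. For arbitrary patterns, the first term gains a factor $\log^3(2m)$. ∎

Combining Lemma 2 with (1) settles the case of a known radius.

**Theorem 3.** *Multiply the iterates of `BlindBall`$(1,T)$ by $R$. For every $m\le T$, every `InOrder` pattern of level $m$, and every $\|u\|\le R$, this blind algorithm has*
$$\mathrm{Regret}(u)\lesssim R\sqrt{mT}+Rm\log(2m).$$

**Algorithm `Ladder`** To compete with comparators of norm larger than $\rho_m$, we must use stakes that the budget $\varepsilon_m$ cannot cover. At level $m$, these stakes have to be paid for by earlier gains.

For $j\in\mathbb Z$, let $a_j=0$ if $\kappa(2^j)=0$. Otherwise let $a_j$ be the least power of two that is at least $2\kappa(2^j)$. Put $A_j=\sum_{i\le j}a_i$.

Given a power of two $K\in[1,T]$, the top rung is $j^+=\max\{j:A_j\le K\}$. Define
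$$k_{j^+}=K,\qquad k_j=\max\{a_j,k_{j+1}/2\},$$
descending until the first rung $j^-$ with $k_{j^-}=1$. Since $a_j$ is non-decreasing,
$$k_j\in\{k_{j+1},k_{j+1}/2\},\qquad k_j\ge2\kappa(2^j),\qquad\sum_jk_j\le4K.\tag{6}$$
The last bound follows from $\sum_jk_j\le K+A_{j^+}+\frac12\sum_jk_j$. Finally, set
$$N=\lceil T/K\rceil,\qquad\tau_j=Nk_j,\qquad\Delta_j=\sqrt{k_j\tau_j},\qquad v_j=2^{j+2}(k_j/K)^2 .$$

> **Algorithm 2** `Ladder`$(K)$
>
> Start at rung $j^-$. An epoch at rung $j$ plays $v_j$ times a fresh `BlindBall`$(k_j,\tau_j)$. Let $I$ be the rounds of the epoch so far.
> - If $j=j^+$, continue until time $T$.
> - If $j<j^+$, end the epoch with a *promotion* to $j+1$ as soon as $\|c_I\|\ge102\Delta_j$.
> - If $j<j^+$ and $\tau_j$ rounds pass without promotion, end the epoch with a *demotion* to $\max\{j-1,j^-\}$.

**Lemma 4.** *For every pattern of level $m\le M$, `Ladder`$(K)$ satisfies*
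$$W_r(x)\ge2^{j^++2}\big(\|c_{1:T}\|-C\sqrt{KT}\big)_+-C\theta_m\sqrt{mT}\,\min\{2^{j^+},\rho_m\}\min\{1,m/K\}.$$

The proof is in Appendix A.

**Algorithm `BlindFrontier`** Consider all powers of two $K\in[1,T]$. Among those with the same top rung, keep only the smallest. `BlindFrontier`$(\varepsilon)$ plays the sum of the iterates of the retained ladders. It is deterministic and blind, and an update takes $O(d\log^2T)$ time.

**Theorem 5.** *For any positive budgets, every $m\le M$, every pattern of level $m$, and every $u\in\mathbb R^d$, `BlindFrontier`$(\varepsilon)$ has*
$$\mathrm{Regret}(u)\lesssim\theta_m\varepsilon_m+\Psi_\varepsilon(\|u\|).$$

*Proof.* We first sum the negative terms of Lemma 4. For the ladders with $K\ge m$, the products of the two minima sum to at most $\rho_m\sum_Km/K\le2\rho_m$. If $K<m$, then (6) gives $\kappa(2^{j^+})<m$, so $2^{j^+}<\rho_m$. The top rungs are distinct, so these products also sum to at most $2\rho_m$. The negative terms therefore total at most $C\theta_m\varepsilon_m$. The other terms are non-negative, which settles $u=0$.

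For $u\ne0$, choose $j$ with $2^{j+1}\le\|u\|<2^{j+2}$. Then
$$A_j\le4\sum_{i\le j}\kappa(2^i)\le\frac4{\ln2}H(2^{j+1})\le6H(\|u\|).$$
Let $K$ be the least power of two that is at least $\max\{1,A_j\}$. If $K>T$, then $H(\|u\|)\ge T/12$, and the bound $\langle u,c_{1:T}\rangle\le\|u\|T$ suffices.

If $K\le T$, some retained ladder has parameter at most $K$ and top rung at least $j$. By (1) and Lemma 4,
$$\mathrm{Regret}(u)\lesssim\theta_m\varepsilon_m+\|u\|\sqrt{KT}.$$
If $A_j>0$, then $K\le\min\{T,12H(\|u\|)\}$, as required. If $A_j=0$, then $K=1$ and $2^j<\rho_m$, so $\|u\|\sqrt T\le4\varepsilon_m$. ∎

As in [3], one can run a separate one-dimensional copy on each coordinate and add the bounds. Different coordinates may then have different delay patterns.

## 3 A Matching Lower Bound

We use linear losses along a fixed direction, so we may take $d=1$. The gradients then do not depend on the iterates. Replacing each iterate by its expectation, we may assume that the algorithm is deterministic.

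The usual lower bound for delay repeats a random sign $m$ times. This does not work here, because an undelayed learner profits from the repetition. We instead follow each run by a shorter run of the opposite sign. Any expected profit without delay then produces an expected loss with delay.

**Lemma 6.** *Let $\ell$ be a power of two, with $\ell=1$ or $\ell<m$. There is a random sequence of at most $3\ell$ values $c_t\in[-1,1]$, with a random `InOrder` pattern $r$ of level $m$, such that:*

*(i) the values sum to $\frac23\ell\,\xi+\zeta$, where $\xi$ is a uniform sign and $\zeta$ is symmetric and independent of $\xi$;*

*(ii) every blind algorithm has $\mathbb E[W(x)+2W_r(x)]=0$.*

*Proof.* For $\ell=1$, use the single undelayed value $\frac23\xi$.

For $\ell\ge2$, use consecutive runs of lengths $\ell,\ell/2,\dots,1$, with values $\xi,-\xi,\xi,\dots$ respectively. They occupy rounds $1,\dots,2\ell-1$. Let $p=c_{2\ell-1}$, and append $c_{2\ell}=-p/3$ and $c_{2\ell+1}=\zeta$, where $\zeta$ is uniform on $\{\pm1/3\}$. The runs sum to $\frac23\ell\xi+p/3$, which gives (i).

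The reads are as follows.

- Every round of the first run reads $x_1$.
- The $i$th round of each later run reads the iterate at position $2i-1$ or $2i$ of the preceding run, chosen by a fair coin.
- Round $2\ell$ reads $x_{2\ell-1}$.
- Round $2\ell+1$ reads $x_{2\ell}$ if $\zeta=p/3$, and $x_{2\ell-1}$ otherwise.

This pattern is non-decreasing, and its delays are at most $\ell<m$.

Given $\xi$, all the iterates $x_1,\dots,x_{2\ell+1}$ are fixed, because the algorithm is blind. The reads of the first run contribute $2\ell\xi x_1$ to $2W_r$. This has mean zero, since $x_1$ does not depend on $\xi$. Apart from that contribution, the conditional expected coefficient of $x_s$ in $W+2W_r$ is
$$\begin{aligned}
c_s+2\cdot\tfrac12(-c_s)&=0&&\text{for }s\le2\ell-2,\\
p+2\big(-\tfrac p3-\tfrac p6\big)&=0&&\text{for }s=2\ell-1,\\
-\tfrac p3+2\cdot\tfrac p6&=0&&\text{for }s=2\ell,
\end{aligned}$$
and it is $\mathbb E\zeta=0$ for $s=2\ell+1$. ∎

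**Theorem 7.** *Let $M\le T$. Suppose a blind algorithm has $\mathbb E\,\mathrm{Regret}(0)\le\varepsilon_m$ on all linear loss sequences and all `InOrder` patterns of level $m$, for each $m\le M$. Then for every $U>0$ there are a linear loss sequence and a comparator of norm $U$ for which, with no delay,*
$$\mathbb E\,\mathrm{Regret}(u)\ge\Psi_\varepsilon(U/5000).$$

*Proof.* **One stage.** Fix an undelayed history with wealth $W_0$. Append $N$ independent copies of the construction in Lemma 6, with $\ell$ admissible for $m$. Let $W$ be the total wealth without delay. Let $W'$ be the total wealth when the history is undelayed and the new rounds use the patterns of Lemma 6.

Padding the sequence with zeros shows that $W,W'\ge-\varepsilon_m$ on every outcome. By Lemma 6,
$$\mathbb E\big[(W+\varepsilon_m)+2(W'+\varepsilon_m)\big]=3(W_0+\varepsilon_m).$$
By symmetry and the Paley–Zygmund inequality, the signs $\xi$ sum to at least $\sqrt N/2$ with probability at least $3/32$. Independently, the variables $\zeta$ have a non-negative sum with probability at least $1/2$. Some outcome in the intersection of these events therefore has
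$$W\le64(W_0+\varepsilon_m)\qquad\text{and}\qquad\sum_{\text{new rounds}}c_t\ge\ell\sqrt N/3.\tag{7}$$

**Combining stages.** Let $V=U/5000$ and $m_j=\kappa(V128^{-j})$ for $j\ge0$. Only finitely many $m_j$ are non-zero, and $H(V)\le5\sum_jm_j$. If $m_0=0$, the zero sequence proves the claim.

Otherwise, for each $m_j\ge1$ take the largest admissible $\ell_j$, so that $\ell_j\ge m_j/2$. While $\Lambda=\sum_j\ell_j$ exceeds $T/3$, halve one $\ell_j$, or delete it if it equals 1. No such step removes more than half of $\Lambda$. We end with
$$3\Lambda\le T,\qquad6\Lambda\ge\min\Big\{T,3\sum_jm_j\Big\}\ge m_0 .$$

Take $N=\lfloor T/(3\Lambda)\rfloor\ge T/(6\Lambda)$. Run the stages in decreasing order of $j$, fixing an outcome that satisfies (7) each time, and pad with zeros to length $T$. By the definition of $\kappa$, we have $\varepsilon_{m_j}\le V128^{-j}\sqrt{m_0T}$. At most $j$ stages follow stage $j$, so the final undelayed wealth satisfies
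$$W\le\sum_{j\ge0}64^{j+1}128^{-j}V\sqrt{m_0T}\le128V\sqrt{6\Lambda T}.$$
Meanwhile $c_{1:T}\ge\Lambda\sqrt N/3\ge\sqrt{6\Lambda T}/18$. Hence
$$\mathrm{Regret}(U)\ge\Big(\frac{5000}{18}-128\Big)V\sqrt{6\Lambda T}\ge\Psi_\varepsilon(V),$$
where the last step uses $6\Lambda\ge\frac35\min\{T,H(V)\}$. ∎

For a blind algorithm $\mathcal A$, let $\mathcal R_{\mathcal A}(m,U)$ be its worst-case expected regret over loss sequences, `InOrder` patterns of level $m$, and comparators with $\|u\|\le U$. Our family dominates every such function up to a constant.

**Corollary 8.** *Let $M\le T/\log^2(2T)$. Let $\mathcal A$ be any blind algorithm, possibly randomized, with $0<\mathcal R_{\mathcal A}(m,0)<\infty$ for all $m\le M$. With budgets $\varepsilon_m=5000\,\mathcal R_{\mathcal A}(m,0)$,*
$$\mathcal R_{\mathtt{BlindFrontier}}(m,U)\le C\,\mathcal R_{\mathcal A}(m,U)\qquad\text{for all }m\le M\text{ and }U\ge0 .$$

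*Proof.* Rescaling (2) and applying Theorem 7 gives
$$\Psi_\varepsilon(U)=5000\,\Psi_{\varepsilon/5000}(U/5000)\le5000\,\mathcal R_{\mathcal A}(1,U).$$
The function $\mathcal R_{\mathcal A}$ is non-decreasing in both arguments. Now apply Theorem 5 with $\theta_m\le2$. ∎

## 4 Conclusions and Future Work

For `InOrder` delays up to $T/\log^2(2T)$, formula (3) describes all worst-case guarantees available to a blind `Updater`. With a known radius, measuring the delays improves worst-case regret by at most a constant factor. With an unknown radius, blindness can cost a polynomial factor.

Our bounds are not tight for delays above $T/\log^2(2T)$ or for out-of-order patterns, where they differ by the factor $\theta_m$. The analysis also uses the freedom to predict outside the comparator ball, so it does not give Theorem 3 for constrained predictions. Finally, it would be useful to know how few timestamps suffice to escape Theorem 7.

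## A Complete Analysis and Proofs

The $p$-variation of a finite sequence $z$ is the seminorm
$$V_p(z)=\sup_{t_0<t_1<\cdots}\Big(\sum_i\|z_{t_i}-z_{t_{i-1}}\|^p\Big)^{1/p}.$$
It does not increase under a 1-Lipschitz map or a non-decreasing reindexing.

### A.1 Proof of Lemma 1(b)

Write $E_i=E_i(n)$ and $L=2^qk\in[m,2m)$, so that $\lambda=2^{-q/2}\sqrt{L\tau}$. Hold $S_t$ constant after time $n$.

**Step 1: the ends of the phase.** For $t\le n$ we have $Q_{t-1}<32\lambda^2$. By Cauchy–Schwarz, $\|x_t\|\le1+\sqrt{Q_{t-1}}/\lambda<7$. Fewer than $m$ updates after the phase read an iterate inside it, so these lose at most $7m$.

Reads from before the phase return zero, which equals $x_1$. We may therefore replace $r(t)$ by $\max\{r(t),1\}$. By (5), it suffices to bound
$$D=\sum_{t=1}^n\langle c_t,x_t-x_{r(t)}\rangle,$$
since $\lambda\lesssim q^{-3/2}\sqrt{m\tau}$.

**Step 2: variation of the gradient sums.** One round increases $\sqrt{Q_t}$ by at most $1\le\lambda$. Hence $\sum_{i\ge0}w_iE_i\le49\lambda^2$. For $i<0$ we use $E_i\le\ell_i\tau=2^i\lambda^2$.

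Call the blocks of length $L$ *windows*. For a window $J=(s,s+L]$, let $V_{p,J}$ be the $p$-variation of $S_s,\dots,S_{s+L}$. Every subinterval of $J$ is a disjoint union of dyadic blocks, with at most two of each length. For $1\le p\le2$, Minkowski's and Hölder's inequalities give
$$V_{p,J}\le2\sum_{i\le q}2^{(q-i)(1/p-1/2)}\Big(\sum_{B\subseteq J,\ |B|=\ell_i}\|c_{B\cap[1,n]}\|^2\Big)^{1/2}.$$
This is the Rademacher–Menshov chaining argument. Taking the $\ell_2$ norm over windows,
$$\Gamma_p:=\Big(\sum_JV_{p,J}^2\Big)^{1/2}\le2\sum_{i\le q}2^{(q-i)(1/p-1/2)}\sqrt{E_i}.$$
In particular,
$$\Gamma_{3/2}\lesssim2^{q/6}\lambda\Big(\sum_{i<0}2^{i/3}+\sum_{i\ge0}2^{-i/6}(i+1)^{3/2}\Big)\lesssim2^{q/6}\lambda,\tag{8}$$
$$\Gamma_2\lesssim\lambda+\lambda\Big(\sum_{i=0}^q1/w_i\Big)^{1/2}\lesssim q^2\lambda.\tag{9}$$

**Step 3: resets of long blocks.** Write $x=y-z$, where $z_t=\lambda^{-1}\sum_{i>q}w_iS_{b_i(t)}$. The sequence $S_{b_i(t)}$ jumps at most $\tau/\ell_i$ times, so its path length is at most $\sqrt{\tau E_i/\ell_i}$. The contribution of $z$ to $D$ is therefore at most
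$$\frac L\lambda\sum_{i>q}w_i\sqrt{\tau E_i/\ell_i}\ \lesssim\ L\sum_{i>q}\sqrt{w_i\tau/\ell_i}\ \lesssim\ q^{-3/2}\sqrt{L\tau}.$$

**Step 4: the remaining terms.** Let $J^-$ be the window preceding $J$, taken to be empty for the first window. Updates in $J$ read iterates in $J^-\cup J$. On this range, $t-1$ and all $b_i(t)$ with $0\le i\le q$ are non-decreasing and stay between the endpoints of the two windows. Therefore
$$V_p(y|_{J^-\cup J})\le\frac3\lambda\big(V_{p,J^-}+V_{p,J}\big).\tag{10}$$

Suppose $r$ is `InOrder`, and let $a$ be the first index of $J^-\cup J$. Each of the sequences $(y_t)_{t\in J}$ and $(y_{r(t)})_{t\in J}$, truncated at $n$ and preceded by $y_a$, is a non-decreasing reindexing of $y|_{J^-\cup J}$. Apply Lemma 9 to both with $p=3/2$, and subtract. By (8) and (10), the contribution of $y$ to $D$ is at most
$$\frac C\lambda\sum_JV_{3/2,J}\big(V_{3/2,J^-}+V_{3/2,J}\big)\lesssim\frac{\Gamma_{3/2}^2}\lambda\lesssim2^{-q/6}\sqrt{L\tau}\lesssim q^{-3/2}\sqrt{m\tau}.$$

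For arbitrary $r$, bound each $\|y_t-y_{r(t)}\|$ by (10) with $p=2$. Since $\sum_J|J\cap[1,n]|^2\le L\tau$, Cauchy–Schwarz and (9) bound the contribution by $C\sqrt{L\tau}\,\Gamma_2/\lambda\lesssim q^2\sqrt{m\tau}$. ∎

### A.2 Proof of Lemma 4

We have $\tau_j\le2T$ for all $j$, and $\tau_{j^+}\ge T$. So Lemma 2 applies to every epoch.

**Counting epochs.** There are at most $T/\tau_j\le K/k_j$ demotions from rung $j$. Between two promotions from $j$ there is a demotion from $j+1$. Including a possible unfinished epoch, rung $j$ therefore has at most $4K/k_j$ epochs.

**Displacement below the top.** An epoch $I$ at rung $j<j^+$ has $\|c_I\|\le102\Delta_j+1\le103\Delta_j$. Since $\Delta_j=\tau_j/\sqrt N$, the values $\Delta_j$ of all demoted epochs sum to at most $T/\sqrt N\le\sqrt{KT}$.

At each rung $j$, all but two of the other epochs can be matched to distinct demotions from $j+1$, and $\Delta_j\le\Delta_{j+1}$. By (6), $\sum_j\Delta_j\le4K\sqrt N\lesssim\sqrt{KT}$. Thus the epochs below the top have total displacement at most $C\sqrt{KT}$. If $I^+$ is the top epoch, taken to be empty when the top is never reached, then
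$$\|c_{I^+}\|\ge\big(\|c_{1:T}\|-C\sqrt{KT}\big)_+ .$$
The term $v_{j^+}\|c_{I^+}\|$ from Lemma 2 supplies the first term of Lemma 4. It remains to account for the losses in Lemma 2.

**Rungs that pay for themselves.** Call rung $j$ *safe* if $k_j\ge2m$. The bottom rung is not safe. Let $j^*$ be the lowest safe rung, or $j^+$ if there is none.

Put $e_j=v_j\Delta_j$. This is proportional to $2^jk_j^3$, so $e_{j+1}\le16e_j$. An epoch at a safe rung loses at most $6e_j$, and a promoted one has a net gain of at least $96e_j\ge6e_{j+1}$.

Each demoted or unfinished epoch at a rung $j>j^*$ can be matched to a distinct earlier promotion from $j-1$. That rung is safe, so the promotion covers the loss.

**Rungs paid from the budget.** All remaining losses come from rungs $j\le j^*$. An unsafe rung has $\kappa(2^j)<m$ by (6), and hence $2^j<\rho_m$. Every $j\le j^*$ therefore satisfies
$$2^j\le\min\{2^{j^+},2\rho_m\},\qquad k_j\le\min\{K,4m\}.$$
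In either case of Lemma 2, an epoch at such a rung loses at most $Cv_j\theta_m\sqrt{mT}$. The total loss is at most
$$C\theta_m\sqrt{mT}\sum_{j\le j^*}\frac{4K}{k_j}\,v_j\ \lesssim\ \theta_m\sqrt{mT}\sum_{j\le j^*}2^j\frac{k_j}K\ \lesssim\ \theta_m\sqrt{mT}\,\min\{2^{j^+},\rho_m\}\min\{1,m/K\}.\qquad∎$$

## B Technical Lemma

The following inequality is due to Young [15]. We include the standard argument to confirm that it applies to vectors.

**Lemma 9.** *Let $1\le p<2$. For sequences $S_0,\dots,S_n$ and $y_0,\dots,y_n$ in $\mathbb R^d$,*
$$\Big|\sum_{t=1}^n\langle S_t-S_{t-1},y_t-y_0\rangle\Big|\le\Big(1+\sum_{j\ge1}j^{-2/p}\Big)V_p(S)V_p(y).$$

*Proof.* Form the same sum along indices $0=t_0<\dots<t_{j+1}=n$. Deleting an interior index $t_i$ changes it by at most
$$\delta_i=\|S_{t_i}-S_{t_{i-1}}\|\,\|y_{t_{i+1}}-y_{t_i}\|.$$
By Cauchy–Schwarz, $\sum_{i=1}^j\delta_i^{p/2}\le(V_p(S)V_p(y))^{p/2}$. Hence some $\delta_i$ is at most $j^{-2/p}V_p(S)V_p(y)$.

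Start from all indices and repeatedly delete such an index. The single term left at the end has absolute value at most $V_p(S)V_p(y)$. ∎
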